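\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cl}{\langle\Gamma\rangle}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\almost}{\operatorname{almost}}
\newcommand{\Sched}{P\,|\,\Gamma\text{-}prec,\,p_j=1\,|\,\gamma}

\title{A dichotomy for scheduling unit-time jobs with generalized
precedence constraints and few successors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the parameterized complexity of scheduling unit-time jobs on
identical machines when each job waits for a monotone Boolean condition on
the completed jobs. The objective is the makespan or the sum of completion
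times, and the number of machines is part of the input. The parameter is the
number of successors, that is, of jobs with a non-trivial condition.
B\"using, Draeger and Mathwieser settled this problem for conjunctions and
disjunctions, for disjunctive normal forms, and for conjunctive normal forms.
We settle it for every set of monotone Boolean functions, with no bound on the
arity, under the convention that constraints may repeat variables and use
constants. The problem is fixed-parameter tractable if the set satisfies one
of three explicit combinatorial conditions. Otherwise it is $W[1]$-hard, and
so is deciding whether three time slots suffice. None of the three conditions
can be omitted.
\end{abstract}

\section{Introduction}

A precedence constraint tells us when a job is ready to start. In the
classical model, the job waits for all of its predecessors. Applications often
call for other rules: a job may need one of several inputs, results from two
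different suppliers, or all but a few measurements of a series. The choice of
rule has a strong effect on complexity. Minimizing the makespan of unit-time
jobs on identical machines is $\mathcal{NP}$-hard under $and$-constraints
(Ullman \cite{ullman}) and polynomial under $or$-constraints (Johannes
\cite{johannes}). Mixtures of the two were studied by Gillies and Liu
\cite{gillies} and by M\"ohring, Skutella and Stork \cite{mohring}. For
$and$-constraints, recent preprints give polynomial algorithms on three
machines \cite{openai} and on any fixed number of machines \cite{jansen}. In
this paper, the number of machines is part of the input.

B\"using, Draeger and Mathwieser \cite{bdm} allow an arbitrary monotone formula
as the constraint of a job. They show that the makespan and the sum of
completion times are always fixed-parameter tractable (FPT) in the number of
predecessors. For the number $k_s$ of successors, they find that the answer
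depends on the formulas. The problem is FPT if each formula is a conjunction or
a disjunction, $W[1]$-hard for disjunctive normal forms, and
$\mathcal{NP}$-hard with one successor for conjunctive normal forms. This
raises the question that we answer here: \emph{exactly which kinds of
precedence constraints are tractable when few jobs are constrained?}

Such classifications go back to Schaefer \cite{schaefer}. Parameterized ones
are due to Marx \cite{marx} and to Bulatov and Marx \cite{bulatov}, for finite
languages and with the solution size as parameter. Majdoddin \cite{majdoddin}
gives algorithms for some infinite Boolean languages when both the solution
size and the number of constraints are parameters. Jonsson et al.\
\cite{jonsson} classify problems with few variables over large domains. These
results do not cover our setting. Here only the number of constraints is small,
while their arity and the number of jobs needed to satisfy them are
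unrestricted.

\subsection*{Our Contribution}

We prove a dichotomy between FPT and $W[1]$-hardness for every set $\Gamma$ of
monotone Boolean functions, where constraints may repeat variables and use
constants (Theorem \ref{thm:main}). The boundary is described by the sizes of
minterms and by two patterns, which we call \emph{fans} and \emph{links}. The
theorem contains the FPT and $W[1]$-hardness results for $k_s$ in \cite{bdm},
although its running time is much larger than that of their algorithm. It also
separates rules that look alike. The rule ``wait for jobs from at least two of
these groups'' is tractable, even together with conjunctions and disjunctions.
Its dual, ``wait until all but at most one of these groups are finished'', is
$W[1]$-hard.

The main difficulty is that the algorithm knows nothing about the constraints
except that they avoid certain patterns. From this we derive that their
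minterms can be listed in polynomial time. We then show that the sets of jobs
completed before the successors can be guessed up to a bounded number of
errors, and that these errors can be corrected. The last two steps adapt the
progressive exploration method of Fabia\'nski, Pilipczuk, Siebertz and
Toru\'nczyk \cite{progressive}, in which a long search would exhibit a
forbidden pattern. They also use the idea of representative families
\cite{monien} and color coding \cite{ayz}. The hardness proof uses the usual
vertex and edge selection scheme for Multicolored Clique \cite{fellows}. There
the main task is to find constraints with short formulas inside an arbitrary
hard language.

\section{Preliminaries}

\subsection*{Problem Definition}

An instance consists of a set $J$ of unit-time jobs, a number $m$ of machines,
and a monotone Boolean formula $\psi_j$ over $J$ for every $j\in J$. A schedule
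assigns to each job a slot $C_j\in\{1,2,\dots\}$, with at most $m$ jobs per
slot. It is \emph{feasible} if $\{i\mid C_i<C_j\}$ satisfies $\psi_j$ for every
$j$. A job is a \emph{successor} if its formula is not the constant $1$, and
$k_s$ is the number of successors. We minimize
$\gamma\in\{C_{max},\sum_jC_j\}$. Repeatedly scheduling an available job finds
a feasible schedule if there is one, so we assume that instances are feasible.

We write $[n]=\{1,\dots,n\}$ and regard a monotone function on variables $V$ as
a map $f\colon2^V\to\{0,1\}$. A set $S$ is \emph{true} if $f(S)=1$ and
\emph{false} otherwise. A \emph{minterm} is a minimal true set. A
\emph{maxterm} is a minimal set $C$ with $f(V\setminus C)=0$. Thus a set is
false precisely if it avoids some maxterm. A \emph{minor} of $f$ arises by
replacing each variable by a variable or a constant. Different variables may
receive the same replacement, and the minor may have unused variables.

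A \emph{language} $\Gamma$ is any set of monotone functions, and $\cl$ is the
set of their minors. The problem $\Sched$ consists of the instances in which
the formula of each successor computes a function in $\cl$. This is a promise
on the input. Our algorithms use the formulas only by evaluating them.

\subsection*{Fans, links and the classification}

Given a \emph{base} $T\subseteq V$, let $f_T(a,b)=f(T\sd(a\cup b))$ be the
value after \emph{flipping} the variables in $a$ and $b$. A set is \emph{pure}
if it is contained in $T$ or disjoint from $T$. Flipping a pure set only
removes jobs or only adds jobs.

\begin{definition}
Each of the following patterns of \emph{order} $n$ in $f$ consists of a base
$T$ and pairwise disjoint, possibly empty sets with indices in $[n]$.
\begin{itemize}
\item A \emph{fan} has \emph{rows} $a_i$ and \emph{columns} $b_{ij}$ such that
$f_T(a_i,b_{ij})=1$, and $f_T(a_l,b_{ij})=0$ whenever $l<i$. It is \emph{pure}
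if all its rows and columns are pure.
\item A \emph{link} has sets $a_i\subseteq V\setminus T$ and $b_i\subseteq T$
such that $f_T(a_i,b_i)=1$, and $f_T(a_l,b_i)=0$ whenever $l<i$.
\item A \emph{ladder} has pure sets $a_i,b_j$ such that $f_T(a_i,b_j)=1$
precisely if $i\ge j$.
\end{itemize}
\end{definition}

A pattern in a minor of $f$ gives a pattern of the same kind in $f$ by taking
preimages. A ladder of order $n^2$ contains a pure fan of order $n$, with rows
$a_{i\cdot n}$ and columns $b_{(i-1)n+j}$.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a language and $\gamma\in\{C_{max},\sum_jC_j\}$. Then $\Sched$
is FPT in $k_s$ if there is a constant $d$ for which one of the following
holds.
\begin{enumerate}
\item[(T1)] No function in $\Gamma$ has a minterm with more than $d$ elements.
\item[(T2)] No function in $\Gamma$ has a fan of order $d$.
\item[(T3)] No function in $\Gamma$ has a pure fan or a link of order $d$.
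\end{enumerate}
The exponent of the polynomial in the running time depends only on $d$. For
every other language the problem is $W[1]$-hard in $k_s$, and so is deciding
whether $C_{max}\le3$ is possible.
\end{theorem}

The theorem follows from Lemma \ref{lem:reduce} and Propositions
\ref{prop:T1}, \ref{prop:nested} and \ref{prop:hard}. The following examples
are verified in Appendix \ref{app:examples}, where we also show that none of
the three conditions can be omitted. As always, variables may be repeated.

\begin{corollary}\label{cor:examples}
For fixed $c$, the problem is FPT if every constraint is a monotone combination
of at most $c$ conditions of the following forms, where $c'\le c$:
\begin{itemize}
\item at least $c'$ of some given groups contain a completed job;
\item all but at most $c'$ jobs of a given list are completed.
\end{itemize}
It is $W[1]$-hard for each of the following languages: threshold functions with
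arbitrary thresholds; decision lists $w_1\wedge(w_2\vee(w_3\wedge\cdots))$; and
the conditions ``all but at most one of some given groups are finished''.
Disjunctive normal forms with terms of size two are FPT alone and $W[1]$-hard
together with arbitrary conjunctions.
\end{corollary}

\subsection*{Combinatorial tools}

We use the following standard results.
\begin{itemize}
\item \emph{Sunflower lemma} \cite{erdos}. Sufficiently many distinct sets of
size at most $q$ include any prescribed number whose pairwise intersections all
equal one set, the \emph{kernel}. Their remainders are the \emph{petals}.
\item \emph{Ramsey's theorem and its product form} \cite{grs}. Fix
$\ell_1,\dots,\ell_t$ and a number of colors. Color the tuples consisting of an
$\ell_i$-subset of $X_i$ for each $i\in[t]$. If the $X_i$ are large enough,
they have subsets of any prescribed size on which the color is constant.
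\item \emph{Higman's lemma} \cite{higman}. Finite sequences over a
well-quasi-order are well-quasi-ordered by embedding. In a well-quasi-order,
every set has a finite basis of minimal elements, and every infinite sequence
has an infinite non-decreasing subsequence.
\item \emph{Color coding} \cite{ayz}. In time $2^{O(p)}|V|^{O(1)}$ one can
construct $2^{O(p)}\log|V|$ maps $V\to[p]$ such that every $p$-subset is mapped
bijectively by one of them.
\end{itemize}
A number is \emph{bounded} if it is at most a computable function of $d$ and
the parameters $k,p,q$ under discussion. To \emph{guess} means to try all
possibilities.

\subsection*{From schedules to nested sets}

In the problem {\sc Nested Sets}, we are given functions $f_1,\dots,f_k\in\cl$
on a set $V$ and budgets $\beta_1,\dots,\beta_k$. We seek sets
\[
S_1\subseteq\dots\subseteq S_k\subseteq V
\quad\text{with}\quad f_i(S_i)=1\text{ and }|S_i|\le\beta_i
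\text{ for all }i\in[k].
\]

\begin{lemma}\label{lem:reduce}
An instance of $\Sched$ with $k$ successors can be solved by solving at most
$|J|\,k^k$ instances of {\sc Nested Sets} with $k$ functions.
\end{lemma}

\begin{proof}
Some optimal schedule places all successors within $k$ consecutive slots
\cite[Lemma 3]{bdm}. We recall the argument. An optimal schedule has no empty
slot before its end. If slot $t$ and a later slot contain successors but slot
$t+1$ does not, exchange a successor in slot $t$ with a job in slot $t+1$. This
preserves feasibility and the objective, and it can happen only finitely often.

Guess the slots of the successors $j_1,\dots,j_k$, numbered in order of time.
Let $V$ be the set of the other jobs. Obtain $f_i$ from $\psi_{j_i}$ by setting
the successors in earlier slots to $1$ and the other successors to $0$. Let
$\beta_i$ be the number of free positions before the slot of $j_i$. A feasible
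schedule with these slots gives a solution of {\sc Nested Sets}. Conversely,
given a solution, fill the free positions from left to right with $S_1$, then
$S_2\setminus S_1$, and so on, ending with $V\setminus S_k$. The schedule is
feasible. It uses the earliest free positions, so it is best possible for the
guessed slots.
\end{proof}

\section{Constraints without large pure fans}\label{sec:structure}

Throughout this section, $\cl$ has no pure fan of order $d$, and $f\in\cl$.
This covers both (T2) and (T3). Put $s=4^{d^2}$ and call a set \emph{small} if
it has at most $s$ elements.

\begin{lemma}\label{lem:small}
The function $f$ has a small minterm or a small maxterm. Consequently, if
$K\subseteq U$ and $f(U\setminus C)=1$ for all small
$C\subseteq U\setminus K$, then $f$ has a minterm $N\subseteq U$ with
$|N\setminus K|\le s$.
\end{lemma}

\begin{proof}
Suppose that all minterms and maxterms of a function have size at least $2t$.
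Take a minterm $M$ of minimum size and a set $X\subseteq M$ of size $t$. Fix
$X$ to $0$ and $M\setminus X$ to $1$. If $N$ is a minterm of the restriction,
then $N\cup(M\setminus X)$ was true, so $|N|\ge t$. If $C$ is a maxterm of the
restriction, then $C\cup X$ contains an old maxterm, so $|C|\ge t$. Moreover,
flipping $X$ forces the value $1$, whatever the remaining variables are. The
dual step starts from a smallest maxterm and fixes a set to $1$ whose flip
forces the value $0$.

If $f$ has no small minterm or maxterm, we can alternate these steps $2d^2$
times. We obtain sets $X_1,C_1,X_2,C_2,\dots$ in this order. Let $T$ consist of
the variables fixed to $1$. Of two flipped sets, the earlier one determines the
value. Hence $f_T(C_i,X_j)=1$ precisely if $i\ge j$. This is a ladder of order
$d^2$, a contradiction.

For the second claim, fix $K$ to $1$ and $V\setminus U$ to $0$. The restriction
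has no small maxterm, so it has a small minterm.
\end{proof}

The next lemma finds a bounded set of flips after which a few more flips in the
same region have no effect.

\begin{lemma}\label{lem:stable}
Let $T$ be a base, let $A,B$ be disjoint pure sets, and let $q\ge0$. There is a
set $Y\subseteq B$ of bounded size such that
\[
f_T(a,Y)=f_T(a,Y\cup b)\quad
\text{for all $a\subseteq A$ and $b\subseteq B$ with $|a|,|b|\le q$.}
\]
We call $Y$ a \emph{stabilizer} for $(T,A,B,q)$.
\end{lemma}

\begin{proof}
Start with $Y_0=\emptyset$. While $Y_{t-1}$ violates the condition for some
pair $(a_t,b_t)$, put $Y_t=Y_{t-1}\cup b_t$. We bound the number of steps.

For $\alpha\subseteq B$ write $F(a,\alpha)=f(((T\sd a)\setminus B)\cup\alpha)$.
If $B\cap T=\emptyset$, put $\alpha_t=Y_t$. If $B\subseteq T$, put
$\alpha_t=B\setminus Y_{t-1}$ and then reverse the numbering of the steps. In
both cases the $\alpha_i$ increase, and monotonicity gives
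\[
F(a_j,\alpha_i)=1\iff i\ge j.
\]
In particular, the $a_j$ are distinct. If there are sufficiently many steps, we
can pass to a long subsequence in which they form a sunflower. After flipping
its kernel in $T$, we may assume that they are disjoint. By Ramsey's theorem,
we may also assume that
$F(a_j,\alpha_h\cup(\alpha_l\setminus\alpha_i))$ has one value for all
$h<i<j<l$. Below, $J_1,\dots,J_d$ denote sets of $d$ indices each.

Suppose that the value is $1$. Choose $h<i_1<J_1<l_1<\dots<i_d<J_d<l_d$ and use
$\alpha_h$ as the base on $B$. Take $\alpha_{l_t}\setminus\alpha_{i_t}$ as row
$t$, with columns $a_j$ for $j\in J_t$. A column is true with its own row. It
is false with an earlier row $t'$, since the resulting subset of $B$ lies in
$\alpha_{l_{t'}}$ and $l_{t'}<j$.

Suppose that the value is $0$. Choose $J_1<h_1<i_1<\dots<J_d<h_d<i_d<l$ and use
$\alpha_l$ as the base on $B$. Take $\alpha_{i_t}\setminus\alpha_{h_t}$ as row
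$t$, with columns $a_j$ for $j\in J_t$. A column is true with its own row,
since $\alpha_{h_t}$ remains present. It is false with an earlier row $t'$,
since $h_{t'}<i_{t'}<j<l$.

Both cases give a pure fan of order $d$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:list}
All minterms and maxterms of $f$ can be listed in polynomial time. If
$B\subseteq T$, a stabilizer for $(T,A,B,q)$ of bounded size can be found in
polynomial time. The exponents depend only on $d$.
\end{lemma}

\begin{proof}
Consider any $S\subseteq V$. We fix variables to their values in $S$, in
phases, and stop as soon as the restricted function is constant. Let $V'$ be
the set of variables that are still free.

In an odd phase, take a stabilizer for $(V',V'\cap S,V'\setminus S,s)$ with
respect to the current function, and fix it to $0$. Every small maxterm $C$ of
the new function lies in $S$: by stability, removing $C\cap S$ already gives
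the value $0$. Now fix all variables of small maxterms to $1$. No small maxterm
remains, so Lemma \ref{lem:small} gives a small minterm.

An even phase is dual. Fix a stabilizer for
$(\emptyset,V'\setminus S,V'\cap S,s)$ to $1$. All small minterms then avoid
$S$, and we fix their variables to $0$. Afterwards there is a small maxterm.

An even phase starts with a small minterm, and one still exists after the
stabilizer is fixed. So a completed even phase fixes a set $X$ to $0$ whose
flip forces the value $1$, whatever happens to the variables fixed in later
phases. Likewise, each completed odd phase after the first fixes a set $C$ to
$1$ whose flip forces the value $0$. As in Lemma \ref{lem:small}, these sets
form a ladder with base $S$. Hence there are at most $2d^2+1$ phases.

A phase is determined by its stabilizer, which has constant size. Small
minterms and maxterms can be found by exhaustive search, and two evaluations
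test whether a monotone function is constant. By trying all sequences of
candidates for the stabilizers, we obtain polynomially many subcubes on which
$f$ is constant and which cover all sets $S$. A minterm is the least element of
any such subcube containing it. The complement of a maxterm is the greatest
element. This proves the first claim.

For the second claim, we must find a violating pair in each step of Lemma
\ref{lem:stable}. Suppose that $f_T(a,Y)=1$ and $f_T(a,Y\cup b)=0$. Let $N$ be
a minterm inside the first set and $C$ a maxterm avoiding the second. We may
shrink $b$ to $(C\cap B)\setminus Y$. We may shrink $a$ to $C\cap A$ if
$A\subseteq T$, and to $N\cap A$ otherwise. So it suffices to scan all pairs
$(N,C)$.
\end{proof}

The minterms of $f$ may be large and far apart. The next lemma provides a
bounded family of sets that can stand in for them, up to a bounded error, even
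when a few unknown jobs $D$ are unavailable.

\begin{lemma}\label{lem:core}
Let $T\subseteq V$ and $q\ge0$. Assume that (T2) holds or that $T=V$. For some
bounded $c$, one can compute in polynomial time a family $\mathcal K$ of
boundedly many sets with the following property. Let $M$ be a minterm with
$|M\setminus T|\le q$, and let $D\subseteq T\setminus M$ with $|D|\le q$. Then
there are $K\in\mathcal K$ and a true set $N\subseteq(T\cup M)\setminus D$ with
\[
|K\setminus M|\le c\quad\text{and}\quad|N\setminus K|\le c.
\]
\end{lemma}

\begin{proof}
For each such $M$, compute a stabilizer $Y_M$ for
$(T\cup M,M,T\setminus M,q+s)$ and put $U_M=(T\cup M)\setminus Y_M$. Then
$M\subseteq U_M$, and $|U_M\sd T|\le q_1$ for a bounded $q_1$. For every $D$ as
in the statement, the following holds:
\begin{quote}
$(*)$ If $N'\subseteq U_M$ is true, then there is a minterm
$N\subseteq U_M\setminus D$ with $|N\setminus(N'\cap M)|\le s$.
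\end{quote}
Indeed, let $C\subseteq U_M\setminus D$ be small and disjoint from $N'\cap M$.
The set $U_M\setminus(C\cap M)$ contains $N'$ and is true. By stability, it
stays true when we also remove $D\cup(C\setminus M)$. Now Lemma \ref{lem:small}
gives $(*)$.

Put $c_0=dq_1+(d^3+1)s$ and $c=c_0+s$. Initially, all the minterms $M$ above
are \emph{active}. In each round, choose a minterm $K$ of minimum size among
those contained in $U_M$ for some active $M$, and add it to $\mathcal K$. Then
deactivate every $M$ for which $U_M$ contains a minterm $N'$ with
$|N'\setminus K|\le c_0$. Continue until no minterm is active.

Suppose that $M$ is deactivated through $K$ and $N'$, and take $N$ from $(*)$.
Then $|N\setminus K|\le c$. By the choice of $K$,
\[
|K|\le|N|\le|N'\cap M|+s\le|K\cap M|+c,
\]
so $|K\setminus M|\le c$.

It remains to bound the number of rounds. Let $K_l$ be chosen in round $l$
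inside the set $U_l$ of an active minterm. For $l<i$, the set $U_i$ contains no
minterm $N'$ with $|N'\setminus K_l|\le c_0$. In particular, the $U_l$ are
distinct. If there are sufficiently many rounds, then for $d$ of them the sets
$U_l\sd T$ form a sunflower. Number these rounds $1,\dots,d$.

For all $l<i$ and $j\in[d]$, we successively choose a small set $C_{lij}$. Let
$W$ be the union of the sunflower and of the sets chosen so far. Then
$|W|\le c_0-s$. So the conclusion of Lemma \ref{lem:small} fails for
$(K_l\cup W)\cap U_i\subseteq U_i$. Hence there is a small set
$C_{lij}\subseteq U_i\setminus(K_l\cup W)$ with $f(U_i\setminus C_{lij})=0$.

Put $b_{lj}=\bigcup_{i>l}C_{lij}$. These sets are disjoint, lie in $T$ and
avoid the sunflower. The set $U_l\setminus b_{lj}$ contains $K_l$ and is true,
while $U_i\setminus b_{lj}$ is false for $i>l$. Flip the kernel in $T$, take
the petals as rows and reverse their order. This gives a fan of order $d$, and
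the fan is pure if $T=V$. In either case we have a contradiction.
\end{proof}

\section{Parameterization by the number of successors: tractable languages}

Condition (T1) is handled directly.

\begin{proposition}\label{prop:T1}
Under (T1), the problem $\Sched$ is FPT in $k=k_s$.
\end{proposition}

\begin{proof}
Taking minors does not increase the largest size of a minterm. If
$m\ge(d+1)k$, each budget in Lemma \ref{lem:reduce} is $0$ or at least $dk$.
Choose any minterm $M_i$ of each $f_i$. If there is a solution at all, then
$S_i=M_1\cup\dots\cup M_i$ is one.

Let $m<(d+1)k$. If $|J|<(d+1)km+k$, use exhaustive search. Otherwise take any
feasible schedule, and choose for each successor a minterm among the jobs
preceding it. Place the non-successors of these minterms in the first $dk$
slots. Place the successors in the next $k$ slots, one per slot, in their old
order. Fill the free positions from left to right with the other jobs. The
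result is feasible and all slots except the last are full, so it is optimal.
\end{proof}

For the rest of this section, assume (T2) or (T3). We first treat the task of
correcting a bounded number of errors.

\begin{definition}
A \emph{selection instance} consists of functions $f_1,\dots,f_k\in\cl$ with
bases $T_1,\dots,T_k$, disjoint sets $V_1,\dots,V_p\subseteq V$, and sets
$P_1,\dots,P_k\subseteq[p]$. For a tuple $v$ with entries $v_t\in V_t$,
possibly defined on only some coordinates, put $v^i=\{v_t\mid t\in P_i\}$ and
$T_i(v)=T_i\sd v^i$. A \emph{solution} is a full tuple with $f_i(T_i(v))=1$ for
all $i$. The instance is \emph{one-sided} if $\bigcup_{t\in P_i}V_t$ is pure
with respect to $T_i$ for every $i$.
\end{definition}

\begin{lemma}\label{lem:select}
A selection instance can be solved in FPT time with parameter $k+p$ if it is
one-sided or if (T2) holds.
\end{lemma}

\begin{proof}
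For $p\ge1$ we compute boundedly many non-empty partial tuples, one of which
extends to a solution if a solution exists. We can then guess this tuple, apply
its flips to the bases, and recurse on the remaining coordinates.

Choose $r$ such that any $r$ distinct sets of size at most $p$ contain a
sunflower with $d$ members, and put $w=d^2rp+d$. We use a search tree. A node
stores a non-empty set $P\subseteq[p]$, a list $\mathcal A$ of tuples on $P$,
and lists $L_1,\dots,L_k$ of \emph{rejected} tuples on $P$. We will see that
$|L_i|<r$ at every node. At the root, $P=\{1\}$, $\mathcal A=V_1$, and all
$L_i$ are empty.

\emph{Witnesses.} Let $B_i=\bigcup_{t\in P_i\setminus P}V_t$. An
\emph{$i$-witness} for $a\in\mathcal A$ is a set $b\subseteq B_i$ with
\[
f_i(T_i(a)\sd b)=1\quad\text{and}\quad
f_i(T_i(a')\sd b)=0\text{ for all }a'\in L_i.
\]
Given a set $W$, we can in polynomial time either find an $i$-witness of size
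at most $rp$ that avoids $W$, or conclude that none of size at most $p$ avoids
$W$.

To do so, try each minterm $M$ of $f_i$ such that
$M\setminus B_i\subseteq T_i(a)$ and such that $b^+=(M\cap B_i)\setminus T_i$
has size at most $p$ and avoids $W$. For each $a'\in L_i$, look for a maxterm
$C$ such that $b_{a'}=C\cap B_i\cap T_i$ has size at most $p$, avoids
$M\cup W$, and satisfies $f_i(T_i(a')\sd(b^+\cup b_{a'}))=0$. If all searches
succeed, then $b^+\cup\bigcup_{a'}b_{a'}$ is a witness: it keeps $M$ present
for $a$, and further removals keep the sets for the $a'$ false. Conversely, let
$b$ be a witness of size at most $p$ that avoids $W$. Then the searches succeed
for any minterm inside $T_i(a)\sd b$, using maxterms that avoid the sets
$T_i(a')\sd b$.

For each $a$ and $i$, use this procedure to collect pairwise disjoint witnesses
greedily. The empty set may be repeated. Call $a$ \emph{$i$-rich} if we find
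$w$ of them. Otherwise their union $W(a,i)$ has at most $wrp$ elements and
meets every $i$-witness for $a$ of size at most $p$.

\emph{Branching.} A node has two kinds of children.
\begin{enumerate}
\item For each $i$ and each $t\in P_i\setminus P$, add $t$ to $P$ and empty all
lists of rejected tuples. The new list $\mathcal A$ consists of the extensions
of each $a$ that is not $i$-rich by an element of $W(a,i)\cap V_t$.
\item If some $a'\in\mathcal A$ is $i$-rich for all $i$, choose one and output
it. For each $i$, create a child in which $a'$ is appended to $L_i$.
\end{enumerate}

\emph{Correctness.} Fix a solution $v$. At a node, let $a$ be its restriction
to $P$ and put $b_i=v^i\cap B_i$. Call the node \emph{good} if $a\in\mathcal A$
and each $b_i$ is an $i$-witness for $a$. The root is good. Consider a good
node. If $a$ is not $i$-rich for some $i$, then $b_i$ meets $W(a,i)$, so a
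child of the first kind is good. Otherwise the node outputs some $a'$. If
replacing $a$ by $a'$ in $v$ gives a solution, we are done. If it violates
$f_i$, the child that appends $a'$ to $L_i$ is good.

\emph{Size of the tree.} Suppose that some $L_i$ reaches length $r$. Each
member has $w$ disjoint witnesses that are true with it and false with all
earlier members. So the sets $(a')^i$ with $a'\in L_i$ are distinct, and $d$ of
them form a sunflower. By the choice of $w$, we can greedily select $d$
witnesses for each of these so that all $d^2$ witnesses are disjoint. After
flipping the kernel in $T_i$, the petals and the witnesses form a fan of order
$d$. It is pure if the instance is one-sided. This is a contradiction.

Thus the tree has depth at most $pkr$ and bounded degree. Every list
$\mathcal A$ has at most $|V|(wrp)^p$ members, which gives the running time.
\end{proof}

Under (T3), there may be large fans that are not pure. We deal with them by
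deciding on the added jobs first. The next lemma does this without harming any
later removal of a few jobs.

\begin{lemma}\label{lem:replace}
Assume (T3). Consider a selection instance with $V_t\cap T_i=\emptyset$ for all
$i$ and $t\in P_i$, and let $q\ge p$. In FPT time with parameter $k+q$, one can
compute a bounded list of full tuples with the following property. For every
full tuple $v$ and all minterms $M_i\subseteq T_i(v)$ of the functions $f_i$,
the list contains a tuple $v'$ such that
\[
f_i(T_i(v')\setminus C)=1\quad
\text{for all $i$ and all $C\subseteq T_i\setminus M_i$ with $|C|\le q$.}
\]
\end{lemma}

\begin{proof}
We use the following consequence of (T3).
\begin{quote}
$(**)$ Let $a_t\subseteq V\setminus T$ and $b_t\subseteq T$ be sets of bounded
size with $f_T(a_t,b_t)=1$, and $f_T(a_l,b_t)=0$ for $l<t$. Then the number of
these pairs is bounded.
\end{quote}
Indeed, the $a_t$ are distinct, and so are the $b_t$. Applying the sunflower
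lemma to both sides and flipping the kernels in $T$ gives a link.

For every minterm $M$ of $f_i$, compute a stabilizer $Y_{i,M}$ for
$(T_i,V\setminus T_i,T_i\setminus M,q)$. Let $\mathcal Y_i$ be the list of
these sets. Say that a tuple $v'$ \emph{tolerates} $Y\in\mathcal Y_i$ if
$f_i(T_i(v')\setminus Y)=1$. The tuple $v$ tolerates each $Y_{i,M_i}$. By
stability, any tuple that tolerates each $Y_{i,M_i}$ has the required property.

Given sublists $\mathcal Y_i'\subseteq\mathcal Y_i$, we can find a tuple that
tolerates a member of each, if there is one. Consider the sets
$a=N\setminus T_i$ of size at most $p$, where $N$ is a minterm of $f_i$. Say
that $Y$ \emph{covers} $a$ if $f_i((T_i\cup a)\setminus Y)=1$. Choose a minimal
sublist $\mathcal Y_i''\subseteq\mathcal Y_i'$ that covers the same sets $a$ as
$\mathcal Y_i'$. Each of its members covers a set that no other member covers,
so its size is bounded by $(**)$. If $v'$ tolerates a member of
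$\mathcal Y_i'$, then $(v')^i$ contains a covered set $a$, so $v'$ also
tolerates a member of $\mathcal Y_i''$. We therefore guess
$Y_i\in\mathcal Y_i''$ for all $i$ and apply Lemma \ref{lem:select} to the
one-sided instance with bases $T_i\setminus Y_i$.

Now use a search tree that starts with $\mathcal Y_i'=\mathcal Y_i$. At a node,
find a tuple $v'$ as above and output it. If there is none, the node is a leaf.
Otherwise create for each $i$ a child in which all sets tolerated by $v'$ are
deleted from $\mathcal Y_i'$. Along a branch, consider the steps that delete
from one fixed list $\mathcal Y_i'$. Their sets $(v')^i$, each paired with one
deleted set, form a sequence as in $(**)$. So the depth is bounded. Finally,
suppose that the lists of a node contain all the sets $Y_{i,M_i}$. Then the
node outputs a tuple, and either this tuple tolerates all these sets or some
child retains all of them.
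\end{proof}

\begin{proposition}\label{prop:nested}
Under (T2) or (T3), {\sc Nested Sets} is FPT in $k$.
\end{proposition}

\begin{proof}
The algorithm verifies its output, so we may assume that a solution exists. For
the analysis, fix a solution $(S_i)$ that minimizes $\sum_i|S_i|$. Put
$S_0=T_0=\emptyset$ and $S_{k+1}=T_{k+1}=V$.

We maintain a set $I$ of indices, initially $\{0,k+1\}$, and nested sets $T_j$
for $j\in I$. On the correct branch, $|S_j\sd T_j|\le\rho$ for a known bounded
number $\rho$. Each round of the four steps below adds one index to $I$ and
increases $\rho$. For $i\in[k]$, let $i^+$ be the least index in $I$ that is at
least $i$, and let $i^-$ be the greatest index in $I$ below $i$. Let
$M_i\subseteq S_i$ be a minterm of $f_i$, and put
$D_i=T_{i^+}\setminus S_{i^+}$. Note that $D_i$ avoids $M_i$.

\emph{Step 1: describe the errors.} For $u\in V$, let $\sigma(u)$ be the least
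$j\in I$ with $u\in S_j$, and let $\tau(u)$ be the least $j\in I$ with
$u\in T_j$. These values differ for $p\le k\rho$ elements. Guess $p$ and a map
$V\to[p]$ from the color coding family that gives these elements different
colors. Let $v_t$ be the one of color $t$, and guess $\sigma_t=\sigma(v_t)$ and
$\tau_t=\tau(v_t)$. Let $V_t$ consist of the elements $u$ of color $t$ with
$\tau(u)=\tau_t$. For $j\in I$, let $P_j$ consist of those $t$ for which
exactly one of $\sigma_t,\tau_t$ is at most $j$.

In the notation of selection instances, $S_j=T_j(v)$. Any other full tuple $v'$
also moves, for each $t$, the first occurrence of one element from index
$\tau_t$ to index $\sigma_t$. Therefore
\begin{equation}\label{eq:sizes}
\text{the sets $T_j(v')$, $j\in I$, are nested, and $|T_j(v')|=|S_j|$.}
\end{equation}
Call coordinate $t$ \emph{early} if $\sigma_t<\tau_t$ and \emph{late}
otherwise. Early coordinates only add elements to the sets $T_j$, and late
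coordinates only remove elements.

\emph{Step 2: under (T3), fix the early coordinates.} If (T2) holds, put
$U_j=S_j$ for $j\in I$ and continue with Step 3. Otherwise apply Lemma
\ref{lem:replace} to the early coordinates, with $q=p+s$. Here each $f_i$,
$i\in[k]$, has base $T_{i^+}$ and uses the early coordinates in $P_{i^+}$.
Guess the tuple that the lemma provides for the early part of $v$ and the
minterms $M_i$. Complete it to a tuple $v'$ with the unknown late coordinates
of $v$, and put $U_j=T_j(v')$.

The late coordinates remove exactly $D_i$ from $T_{i^+}$, and $|D_i|\le p$.
Hence $f_i(U_{i^+}\setminus C)=1$ for all small
$C\subseteq T_{i^+}\setminus M_i$. Apply Lemma \ref{lem:small} to the subset
$(M_i\cap T_{i^+})\cup(U_{i^+}\setminus T_{i^+})$ of $U_{i^+}$. It gives a
minterm $M_i'\subseteq U_{i^+}$ of $f_i$ with $|M_i'\setminus S_i|\le p+s$.

In both cases the sets $U_j$ are nested, $|U_j|=|S_j|$, $|U_j\sd T_j|\le p$,
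and $f_j(U_j)=1$ for $j\in I\cap[k]$.

\emph{Step 3: approximate the minterms.} For each $i\notin I$, apply Lemma
\ref{lem:core} with $q=p$. Under (T2), use $f_i$ with $T=T_{i^+}$, and consider
$M=M_i$ and $D=D_i$. Otherwise restrict $f_i$ to the known set
$T_{i^+}\cup U_{i^+}$ by setting all other variables to $0$. Use this set as
both $V$ and $T$, and consider $M=M_i'$ and $D=D_i$. In either case we can
guess a set $K_i$ for which there is a true set $N_i\subseteq U_{i^+}$ of $f_i$
such that $|K_i\setminus S_i|$ and $|N_i\setminus K_i|$ are bounded.

\emph{Step 4: add an index.} For $i\notin I$, define
\[
T_i=T_{i^-}\cup\Bigl(T_{i^+}\cap\bigcup_{i^-<l\le i}K_l\Bigr),
\qquad
U_i=U_{i^-}\cup\bigcup_{i^-<l\le i}N_l.
\]
The algorithm knows $T_i$, and $T_{i^-}\subseteq T_i\subseteq T_{i^+}$. The
bounds above give a bounded $c$ with
\[
|T_i\setminus S_i|\le c\quad\text{and}\quad|U_i\setminus T_i|\le c.
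\]
The sets $U_1,\dots,U_k$ are nested and satisfy their functions. If
$|U_i|<|S_i|$ held for all $i\notin I$, they would form a solution of smaller
total size. So some $i\notin I$ has $|S_i|\le|U_i|\le|T_i|+c$. For this index,
\[
|S_i\sd T_i|=2|T_i\setminus S_i|+|S_i|-|T_i|\le3c.
\]
Guess $i$, add it to $I$, and replace $\rho$ by $\max\{\rho,3c\}$.

\emph{Completion.} After $k$ rounds, $I$ contains all indices. Perform Steps 1
and 2 once more. Under (T2), the selection instance of Step 1 has the solution
$v$. Otherwise, the late coordinates form a one-sided instance once the early
ones are fixed, and it has a solution by Step 2. In both cases Lemma
\ref{lem:select} finds a solution. By \eqref{eq:sizes}, it solves {\sc Nested
Sets}.

The total number of guesses is a bounded number times
$(\log|V|)^{k+1}$. Since the latter factor is at most a bounded number times
$|V|$, the algorithm runs in FPT time.
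\end{proof}

\section{Parameterization by the number of successors: hard languages}

In this section, functions have variables named $x$ and $y$, and the base is
the set of all $y$-variables. A \emph{fan function} of order $n$ is a function
in $\cl$ on variables $x_i,y_i,x_{ij},y_{ij}$ for which $a_i=\{x_i,y_i\}$ and
$b_{ij}=\{x_{ij},y_{ij}\}$ form a fan. A \emph{link function} is a function in
$\cl$ on variables $x_i,y_i$ for which $a_i=\{x_i\}$ and $b_i=\{y_i\}$ form a
link. Every fan or link gives such a function. In each of its sets, identify
the variables outside $T$ and identify those inside $T$. Then fix all other
variables to their base values.

A reduction has to write these functions down. We call a sequence with one
function of each order $n$ \emph{explicit} if monotone formulas for it can be
constructed in time polynomial in $n$. Let $\almost(Y)$ be the function that is
true if at most one variable of $Y$ is $0$. The next lemma is proved in
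Appendix \ref{app:explicit}.

\begin{lemma}\label{lem:explicit}
If (T2) and (T3) fail for every $d$, then one of the following holds.
\begin{enumerate}
\item[(a)] There are explicit fan functions that do not depend on the
$y$-variables.
\item[(b)] There are explicit fan functions that do not depend on the
$x$-variables.
\item[(c)] There are explicit fan functions and explicit link functions, and
$\cl$ contains all disjunctions or all functions $\almost(Y)$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:hard}
If (T1), (T2) and (T3) fail for every $d$, then $\Sched$ is $W[1]$-hard in
$k_s$ for both objectives, and so is deciding whether $C_{max}\le3$ is
possible.
\end{proposition}

\begin{proof}
Restricting a function to a large minterm shows that $\cl$ contains all
conjunctions. In case (a), it also contains all disjunctions. To see this,
identify $x_i$ with $x_{i1}$ for each $i$ and fix the other variables to their
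base values. Each single variable then gives a true set, and the empty set is
false because $f_T(a_1,b_{21})=0$. In case (b), identifying $y_i$ with $y_{i1}$
gives $\almost(Y)$. One removal leaves the function true, and two removals
$l<i$ make it false because $f_T(a_l,b_{i1})=0$.

We reduce from Multicolored Clique, which is $W[1]$-hard \cite{fellows}. The
input is a graph with $k$ vertex classes, each numbered by $[n]$. We ask for a
clique with one vertex in each class. We may assume that $n\ge2$ and that any
two classes are joined by at least two edges. There are $z=k+\binom k2$
\emph{choices}: a vertex of each class and an edge for each pair of classes.

\emph{Encoding the choices.} For a choice with set of options $O$, we use
blocks $X,Y,Y'$ of new variables, each indexed by $O$.
\begin{itemize}
\item In case (a), use only $X$ and impose $\bigvee X$.
\item In case (b), use only $Y$ and impose $\almost(Y)$.
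\item In case (c), use all three blocks. Impose the link function on $(X,Y)$
and on $(X,Y')$, each for one order of $O$ and for the reverse order. If
disjunctions are available, impose $\bigvee X$. Otherwise impose $\almost(Y)$
and $\almost(Y')$.
\end{itemize}
Let $V$ be the set of all variables and $Y^*$ the union of all blocks $Y,Y'$.
Let $(\beta_1,\beta_2)$ be $(z,z)$ in case (a), $(|Y^*|-z,0)$ in case (b), and
$(|Y^*|-z,z)$ in case (c). Call $S\subseteq V$ \emph{proper} if it arises from
$Y^*$ by picking one option for each choice and flipping its variable in every
block of that choice. A proper set satisfies the constraints above, and it
satisfies
\begin{equation}\label{eq:budget}
|S|\le\beta_1,\qquad|S\setminus Y^*|\le\beta_2
\end{equation}
with equality.

Conversely, a set $S$ that satisfies the constraints and \eqref{eq:budget} is
proper. In cases (a) and (b) this follows by counting. In case (c), the two
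orders of the link function have the following effect. If $S\cap X=\{x_o\}$,
then only the variables with index $o$ can be missing from $Y$ and $Y'$. If
$S\cap X=\emptyset$, then none can be missing, by monotonicity and $|O|\ge2$.
If we imposed $\bigvee X$, the second budget forces $|S\cap X|=1$ for each
choice, and the first forces both variables to be missing. If we imposed
$\almost$, each choice contributes
\[
|S\cap X|-|Y\setminus S|-|Y'\setminus S|\ge-1
\]
to $|S|-|Y^*|$. Equality requires exactly one flip in each block, and the first
budget forces equality for every choice.

\emph{Incidence.} For each ordered pair of distinct classes, impose a fan
function of order $n$. Its row $i$ uses the variables in $X$ and $Y$ of vertex
$i$ of the first class. Its column $(i,j)$ uses the variables in $X$ and $Y$ of
the edge from this vertex to vertex $j$ of the second class. Variables of
absent edges or blocks are fixed to their base values. Impose a second copy
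with the numbering of the first class reversed. Suppose that a proper set picks
vertex $l$ and edge $(i,j)$. Both copies are true if $l=i$. The first is false
if $l<i$, and the second is false if $l>i$.

We have constructed $\kappa=O(k^2)$ satisfiable constraints
$\varphi_1,\dots,\varphi_\kappa$. The graph has the required clique precisely
if some set satisfies all of them and \eqref{eq:budget}.

\emph{The scheduling instance.} Take $m=|V|+\kappa+2$ machines. The jobs
without constraints are $V$ and two new sets $Q_1,Q_2$ with
\[
|Q_1|=m-\beta_1,\qquad|Q_2|=m+\beta_1-\beta_2-|Y^*|-\kappa-1.
\]
Both numbers are positive. There are $\kappa+2$ successors. Job $u_t$ has
constraint $\varphi_t$ for $t\in[\kappa]$. Job $h_1$ waits for all of $Q_1$.
Job $h_2$ waits for all of $Y^*\cup Q_2\cup\{u_1,\dots,u_\kappa,h_1\}$.

Suppose that a schedule has makespan at most $3$, and let $S$ be the set of
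jobs of $V$ in slot $1$. All predecessors of $h_2$ lie in the first two slots.
So $S$ satisfies every $\varphi_t$, and $Q_1$ lies in slot $1$, which gives
$|S|\le\beta_1$. The set $Q_1$ and the predecessors of $h_2$ occupy
$2m-\beta_2$ positions of the first two slots. Hence
$|S\setminus Y^*|\le\beta_2$, and there is a clique.

Conversely, let $S$ be the proper set of a clique. Put $S\cup Q_1$ in slot $1$,
the remaining predecessors of $h_2$ in slot $2$, and all other jobs in slot
$3$. This schedule is feasible and its first two slots are full, so
$\sum_jC_j=3|J|-3m$. Every schedule that uses a slot after the third has a
larger sum. The reduction therefore works for both objectives.
\end{proof}

\section{Summary and Outlook}

We have determined, for every language of monotone constraints with repeated
variables and constants, whether scheduling unit-time jobs is FPT or
$W[1]$-hard in the number of successors. The answer is the same for the
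makespan and the sum of completion times. Hardness needs large conjunctions, to
make the early slots scarce, and large fans, to relate many options to one
other option. If the fans cannot be taken pure, it also needs large links.

Several questions remain. Our bounds come from repeated sunflower and Ramsey
arguments and are very large, so faster algorithms for specific languages would
be useful. We have not determined which hard languages are polynomial for each
fixed $k_s$. Conjunctive normal forms are not, unless
$\mathcal P=\mathcal{NP}$, while disjunctive normal forms are \cite{bdm}.
Finally, our hardness proof uses repeated variables and many machines. It does
not classify the problem when repetitions are forbidden or when the number of
machines is fixed.

\appendix
\section{Proofs}

\subsection{Explicit fans and links}\label{app:explicit}

We prove Lemma \ref{lem:explicit} with the help of one more pattern. For a
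function on $x_1,\dots,x_N,y_1,\dots,y_N$, write $g(X,Y)$ for its value when
$X$ and $Y$ are the index sets of the true $x$- and $y$-variables. Intervals
consist of integers. We call $g$ a \emph{crossing} of length $N$ if, for all
$i,j\in[N]$,
\[
g\bigl((0,i],(j,N]\bigr)=1\iff i\ge j.
\]

\begin{lemma}\label{lem:crossing}
If $\cl$ contains arbitrarily long crossings, then it contains arbitrarily
large ladders with all sets outside the base, or arbitrarily large ladders with
all sets inside the base, or all decision lists
$w_1\wedge(w_2\vee(w_3\wedge\cdots))$.
\end{lemma}

\begin{proof}
Color each tuple $t_1<\dots<t_6$ in $[N]$ by the two values
\begin{align*}
\lambda&=g\bigl((0,t_1]\cup(t_2,t_4],\ (t_3,t_5]\cup(t_6,N]\bigr),\\
\mu&=g\bigl((0,t_3]\cup(t_5,t_6],\ (t_1,t_2]\cup(t_4,N]\bigr).
\end{align*}
Take a large homogeneous set $h_1<h_2<\cdots$ and put $h_0=0$. In each interval
$(h_{i-1},h_i]$, identify the $x$-variables and identify the $y$-variables.
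Beyond the last interval, fix the $x$-variables to $0$ and the $y$-variables to
$1$. We obtain arbitrarily long crossings on which $\lambda$ and $\mu$ are
constant, and we may assume that the constants are the same for all of them. A
\emph{site} is a run of four consecutive integers $t_2<t_3<t_4<t_5$ strictly
between $1$ and $N-1$.

\emph{Case $\lambda=1$.} Use the base $\{x_1,y_N\}$. Assign disjoint sites to
the pairs $(i,j)\in[n]^2$ with $i\ge j$, in lexicographic order. The site of
$(i,j)$ contributes the $x$-variables in $(t_2,t_4]$ to $a_i$ and the
$y$-variables in $(t_3,t_5]$ to $b_j$. Flip $a_i$ and $b_j$. If $i\ge j$, their
common site gives the value $1$. If $i<j$, all sites of $a_i$ precede those of
$b_j$. Then $X\subseteq(0,t]$ and $Y\subseteq(t',N]$ for some $t<t'$, so the
value is $0$. This is a ladder outside the base.

\emph{Case $\mu=0$.} Use the base that contains all variables except $y_1$.
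Assign disjoint sites to the pairs with $i<j$, in lexicographic order. The site
of $(i,j)$ contributes the $x$-variables in $(t_3,t_5]$ to $a_i$ and the
$y$-variables in $(t_2,t_4]$ to $b_j$. Flip $a_i$ and $b_j$. If $i<j$, their
common site gives the value $0$. If $i\ge j$, all sites of $b_j$ precede those
of $a_i$. Then $X\supseteq(0,t]$ and $Y\supseteq(t,N]$ for some $t\ge1$, so the
value is $1$. This is a ladder inside the base.

\emph{Case $\lambda=0$ and $\mu=1$.} Let $N=12n+6$ and use the base
$X=(0,N/2]$, $Y=(N/2,N]$, which is true. For $t\in[2n]$, put $p=3t$ and
$p'=N-3t$. For odd $t$, identify $x_p$ and $y_{p'}$ to a variable $w_t$ with
base value $1$. For even $t$, identify $y_p$ and $x_{p'}$ to a variable $w_t$
with base value $0$. Fix all other variables to their base values.

Let $t$ be the least index of a flipped variable, and consider the tuple
$(p-1,p,p+1,p'-2,p'-1,p')$. If $t$ is odd, the assignment lies below the one
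defining $\lambda$ and is false. If $t$ is even, it lies above the one defining
$\mu$ and is true. So the minor is the decision list on $w_1,\dots,w_{2n-1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:explicit}]
There are arbitrarily large fans, and there are arbitrarily large pure fans or
arbitrarily large links. By the pigeonhole principle, we may assume that all
rows of a pure fan lie on one side of the base, and that all columns do. If the
sides differ, the rows and the first columns form a link, possibly after
exchanging their roles and reversing the order. So we are in one of three
situations:
\begin{enumerate}
\item[(A)] there are fan functions of all orders that ignore the $y$-variables;
\item[(B)] there are fan functions of all orders that ignore the $x$-variables;
\item[(C)] there are fan functions and link functions of all orders.
\end{enumerate}
In a decision list, take the odd variables as the base. Flipping $w_{2i}$ and
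$w_{2j+1}$ gives the value $1$ precisely if $i\le j$. In reverse order, these
variables form a ladder that is also a link. Disjunctions are minors of
decision lists as well. So (c) holds if $\cl$ contains all decision lists. By
Lemma \ref{lem:crossing}, we may therefore assume in situation (C) that the
crossings in $\cl$ have bounded length.

\emph{Step 1: make the functions uniform.} We describe a set $F$ of flipped
variables by its \emph{shape}. Each pair $\{x_i,y_i\}$ or $\{x_{ij},y_{ij}\}$
receives the letter $\mathtt x$, $\mathtt y$ or $\mathtt z$ if its
$x$-variable, its $y$-variable or both are in $F$. Otherwise it is blank. For a
link function, the shape is the word of non-blank letters. For a fan function,
the \emph{record} of row $i$ consists of its own letter or blank and the word
of non-blank letters of its columns. The shape is the sequence of the records
that are not entirely blank.

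We can choose our sequences $(g_n)$ so that $g_n(T\sd F)$ depends only on the
shape of $F$, and not on $n$. To see this, start from a fan function of very
large order and keep $n_1$ rows, where $n_1$ is large compared with $n$.
Discarded variables are always fixed to their base values. For each vector
$(\ell_1,\dots,\ell_{n_1})$ with entries at most $n$, color the choices of
$\ell_i$ columns in each row $i$ by the function they induce. The product
Ramsey theorem leaves $n$ columns in each row such that the value depends only
on the records of the rows. Next, color the sets of at most $n$ rows by the
function they induce. Ramsey's theorem leaves $n$ rows on which the value
depends only on the shape. There are finitely many functions of each order, and
restricting to a smaller order preserves the property. So K\H{o}nig's lemma
gives a sequence in which each function is a restriction of the next. For links
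we need only the step for the rows.

Order the shapes by containment: one shape lies below another if a set of the
second shape has a subset of the first. By Higman's lemma, applied twice for
fans, this is a well-quasi-order.

\emph{Step 2: minterms contain at most a constant number $c$ of
$x$-variables.} Suppose not. Then there is an infinite increasing sequence of
shapes of minterms with strictly increasing numbers of $x$-variables. For any
$N$, realize the first $N$ of them by nested sets
$F_1\subseteq\dots\subseteq F_N$ in one function $g_n$. Let $\alpha_i$ and
$\delta_i$ be the $x$-part and the $y$-part of $F_i$. By Step 1, flipping $F_i$
gives a true set, and removing any $x$-variable from that set makes it false.

Now flip $\alpha_i\cup\delta_j$. If $i\ge j$, the result contains the true set
of $F_i$. If $i<j$, it arises from the true set of $F_j$ by removing
$x$-variables and is false. Identifying each difference
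$\alpha_i\setminus\alpha_{i-1}$ and each difference
$\delta_j\setminus\delta_{j-1}$ thus gives a crossing of length $N$. This is
excluded in (C) for large $N$. It is also impossible in (A) and (B), because a
crossing of length at least two depends on both kinds of variables.

\emph{Step 3: construct the formulas.} For each $h\le c$, consider the false
shapes with exactly $h$ flipped $x$-variables. Let $\mathcal B_h$ be the finite
set of the minimal ones. We claim that
\[
g_n=\bigvee_H\Bigl(\bigwedge_{x\in H}x\ \wedge\
\bigwedge_C\ \bigvee_{y\in C}y\Bigr).
\]
Here $H$ ranges over the sets of at most $c$ $x$-variables, and $C$ ranges over
the sets of $y$-variables for which the shape of $H\cup C$ lies in
$\mathcal B_{|H|}$. Indeed, the conjunction over $C$ is exactly the function of
the $y$-variables that remains when $H$ is the set of true $x$-variables. By
Step 2, every true set stays true when its $x$-part is reduced to a suitable
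$H$. Terms with an empty $C$ are omitted. The finite sets $\mathcal B_h$ do not
depend on $n$ and can be built into the reduction. So the formula is
constructed in polynomial time. This proves (a) in situation (A) and (b) in
situation (B).

\emph{Step 4: find disjunctions or $\almost$ in situation (C).} Consider the
link functions. The word $\mathtt z$ is true. The word $\mathtt{xy}$ is false,
and hence so is $\mathtt y$.

Suppose that some word $\mathtt x^i\mathtt y\mathtt x^j$ is true. Then some
false word becomes true by inserting one letter $\mathtt x$. Reserve $n$
consecutive indices at that place, leave their $x$-variables free, and fix
everything else according to the false word. The result is a disjunction of $n$
variables.

Otherwise no true word contains the letter $\mathtt y$, since restoring all
other $y$-variables would give a true word of the excluded form. So whenever a
minterm misses $y_i$, it contains $x_i$. By Step 2, every true set misses at
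most $c$ of the $y$-variables. Take a true word with the largest number of
letters $\mathtt z$. Replace one $\mathtt z$ by $n$ consecutive indices whose
$x$-variables are fixed to $1$ and whose $y$-variables are free, and fix
everything else according to the word. Removing one free variable leaves the
function true, by monotonicity. Removing two exceeds the largest possible
number of letters $\mathtt z$. The result is $\almost(Y)$ with $|Y|=n$. This
proves (c).
\end{proof}

\subsection{Examples}\label{app:examples}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
Call pairwise disjoint sets $a_i,b_i$ a \emph{triangular sequence} if
$f_T(a_i,b_i)=1$, and $f_T(a_l,b_i)=0$ for $l<i$. A fan contains such a
sequence, so for (T2) it suffices to bound their length. Consider a long
sequence for a monotone combination of $c$ conditions. We may assume that the
same conditions hold for all pairs $(a_i,b_i)$. Each pair $(a_l,b_i)$ with
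$l<i$ violates one of them. By Ramsey's theorem, we get a long triangular
sequence for a single condition. Let $A=\bigcup_ia_i$.

For ``all but at most $c'$ jobs'', consider $c'+2$ indices. Two of them, $l<i$,
miss equally many list entries within $A$. Then
$f_T(a_l,b_i)=f_T(a_i,b_i)$, a contradiction.

For ``at least $c'$ groups'', choose for each $i$ exactly $c'$ groups that meet
$T\sd(a_i\cup b_i)$. Let $G_i$ be those that meet this set within $A$, and let
$H_i$ be the others. We may assume that all $G_i$ have the same size. Falsity
then implies $G_l\cap H_i\ne\emptyset$ for $l<i$, so the $G_i$ are distinct.
Take a sunflower of $c'+2$ of them. For its last index $i$, the set $H_i$
avoids the kernel and must meet $c'+1$ disjoint petals, a contradiction.

Each language claimed to be hard has unbounded minterms, so we only need large
pure fans. For thresholds, take $a_i$ of size $i$ outside $T$, take $b_j$ of
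size $j$ inside $T$, and use the threshold $|T|$. This is a ladder. Decision
lists were treated above. For the condition on finished groups, take $T=V$ and
let $a_i$ and the $b_{ij}$ be single jobs of group $i$. Terms of size two
satisfy (T1), but $\bigvee_{i,j}(u_{ij}\wedge w_{ij})$ has the pure fan with
$T=\emptyset$, $a_i=\{u_{ij}\mid j\in[n]\}$ and $b_{ij}=\{w_{ij}\}$.
\end{proof}

The last example satisfies only (T1). We finish with languages that satisfy
only (T2) and only (T3). Both have unbounded minterms. Let
$X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_n\}$. Call a set $S$ \emph{special
with index $i$} if $S\cap X=\{x_i\}$ and $Y\setminus S=\{y_i\}$.

\emph{Only (T2).} Let $g$ be true if $\almost(Y)$ holds and, in addition, all
of $Y$ or two variables of $X$ are present. Let $f$ be true on the true sets of
$g$ and on the special sets. Then $f$ is monotone and has a link of order $n$.
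Consider a large fan in $f$. At most one row has an empty column. By the proof
above, $g$ has no long triangular sequence, so only boundedly many rows have a
column that gives a non-special true set. Take two of the remaining rows, $a_l$
and $a_i$. Distinct special sets differ in exactly four variables. Comparing
three true sets within a row shows that its columns have size two. Comparing
true sets of the two rows then gives $a_l=a_i=\emptyset$, a contradiction.

\emph{Only (T3).} Add disjoint sets $Z_1,\dots,Z_n$ of $n$ variables each. On a
special set with index $i$, let $f$ be $\bigvee Z_i$. Elsewhere let it equal
$g=\almost(Y)\wedge\bigvee X$. Then $f$ is monotone. It has a fan with base
$Y$, rows $\{x_i,y_i\}$, and the single variables of $Z_i$ as columns.

A large pure fan or link would give a long triangular sequence of pure sets.
Since $f\le g$ and $g$ has no long triangular sequence, Ramsey's theorem lets
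us assume that all its false sets are special. Suppose that three disjoint pure
flips of a set $R$ each give a special set. If their indices were distinct,
then $R\cap(X\cup Y)=Y$, and the flips would not be pure. So two indices agree,
and $R$ is itself special. Special sets with different indices are incomparable
on $X\cup Y$, so all three flips avoid $X\cup Y$. It follows that all sets of
the sequence, apart from the last $a$ and the first $b$, avoid $X\cup Y$. What
remains is a long triangular sequence for one disjunction $\bigvee Z_i$, a
contradiction.

\end{document}
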